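# The Posterior of AdamW Has a Smooth Density at Every Small Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian analysis of AdamW takes the stationary law of its weights as a posterior, models this law by a Gaussian, and computes its KL divergence from a Gaussian prior. On a finite training set, however, AdamW chooses among finitely many maps. Its true posterior could therefore be fractal, and the divergence infinite. We ask whether this posterior has a density. For smooth nonconvex losses in any dimension, we prove that it has a $C^r$ density at **every** sufficiently small learning rate, provided that the squared mini-batch gradients have nonsingular covariance. No noise is injected and no exceptional learning rates are removed. Our bounds on the density have the optimal order. When the mean dynamics has a single attracting, linearly stable equilibrium, the posterior becomes Gaussian in KL divergence, and we compute its divergence from the prior up to $o(1)$. The smoothing is produced by Adam's second moment. If that moment is constant, the question contains the classical problem of Bernoulli convolutions.

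## 1 Introduction

AdamW (Loshchilov & Hutter, 2019) combines Adam's normalized update with decoupled weight decay. The paper *Towards Understanding Convergence and Generalization of AdamW*, cited below as [S], studies its generalization through its *hypothesis posterior*, the long-run law of the weights. Lemma 4 of [S] derives a Gaussian posterior from a stochastic differential equation (SDE). Theorem 5 of [S] inserts that Gaussian into a PAC-Bayesian bound.

This use of an SDE is delicate. A diffusion approximation controls smooth test functions, whereas KL divergence sees every scale. A law can be weakly close to a Gaussian and still live on a null set. The danger is real: SGD on the two losses $(x\pm1)^2/2$ has as its stationary law the Bernoulli convolution $\eta\sum_j\pm(1-\eta)^j$. Whether this law has a density for all small $\eta$ is a question going back to Erdős (1939; 1940), and to our knowledge it is unresolved. So we ask:

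*When mini-batch sampling is the only noise, does the posterior of AdamW have a density, and is it close to a Gaussian in KL divergence?*

**Contributions:** We answer both parts for the discrete algorithm, with fixed moment parameters that include the usual defaults.

First, on general nonconvex problems, the posterior has a $C^r$ density for every small $\eta$. Its $j$-th derivatives are $O(\eta^{-(d+j)/2})$. The one nondegeneracy assumption concerns squared gradients, and it can hold even when the gradient covariance is singular.

Second, around a stable equilibrium, the rescaled density converges to a Gaussian with all derivatives and in KL divergence.

Third, the divergence from a Gaussian prior is at most $\frac d2\log\frac1\eta+O(1)$. In the stable case we also identify the constant term.

## 2 Related Work

**Posterior analysis.** Gaussian stationary laws were derived from SDE models by Mandt et al. (2017) for SGD, and by [S] and Monzio Compagnoni et al. (2024) for AdamW. Nyström (2026) studies invariant laws of a continuous-time model of Adam. For discrete Adam with decreasing steps, Barakat & Bianchi (2021) and Dereich & Jentzen (2026) prove weak central limit theorems. Wang & Ning (2026) bound the residence times of AdamW. These results do not give a density for the discrete chain. Camuto et al. (2021) treat finite-data optimizers as iterated function systems, and bound the dimension of their stationary laws from above.

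**Regularity analysis.** Bernoulli convolutions have densities for almost every ratio in $(1/2,1)$ (Solomyak, 1995) and under arithmetic conditions (Varjú, 2019; Kittle & Kogler, 2026). The closest dynamical result is that of Avila, Gouëzel & Tsujii (2006), who prove smoothness for generic solenoidal attractors. There the fiber is one-dimensional and does not act back on the base. Here the weights act back on the moments, and neither is contracted conformally.

**Borrowed ideas.** Obtaining cancellation from a four-point comparison of pasts and futures is due to Dolgopyat (1998). Pairing non-concentration with the rarity of large Fourier coefficients appears in Kaufman (1984) and Khalil (2023). Our digit count is the Erdős–Kahane argument. Graph transforms, nonstationary linearization and the Poisson equation are standard tools. The new steps are the nondegeneracy of Adam's nonlinearity, a Fourier estimate that survives the feedback, and uniform control of all scales below $\sqrt\eta$.

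## 3 Notation and Preliminaries

**AdamW.** Let $\ell_1,\dots,\ell_N$ be losses on $\mathbb R^d$. Batches $B$ are drawn independently from a fixed law with finite support $\mathcal B$, and $g_B$ is the average gradient over $B$. In the convention of [S], one step is
$$
m^+=(1-\beta_1)m+\beta_1g_B(x),\quad n^+=(1-\beta_2)n+\beta_2g_B(x)^2,\quad x^+=x-\frac{\eta\, m^+}{\sqrt{n^++\delta}}-\eta\lambda x,
$$
with coordinatewise operations. Put $a=1-\beta_1$, $q=1-\beta_2$, $y=(m,n)$ and $A=\operatorname{diag}(aI,qI)$. The step becomes
$$
y^+=Ay+s_B(x),\qquad x^+=x+\eta\,u(x,y^+),\tag{1}
$$
where $s_B=(\beta_1g_B,\beta_2g_B^2)$ and $u(x,y)=-m/\sqrt{n+\delta}-\lambda x$.

A **posterior** is the $x$-marginal of a stationary law of (1). Taking $\lambda=0$ covers Adam, and also $\ell_2$-regularized Adam if the penalty is included in the losses.

**Frozen chain.** Holding $x$ fixed in (1) gives a contracting chain $y_t$ with a unique stationary law. Let $\bar u(x)$ be the stationary mean of $u(x,y_t)$, and let
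$$\Sigma(x)=\lim_{T\to\infty}T^{-1}\operatorname{Cov}\sum\nolimits_{t\le T}u(x,y_t).$$

**Assumption 1 (Smoothness and parameters).** *The losses are $C^\infty$. Moreover $0<\beta_2<\beta_1\le1$, $\delta>0$ and $\lambda\ge0$.*

In this convention the usual defaults are $\beta_1=0.1$ and $\beta_2=0.001$.

**Assumption 2 (Squared-gradient diversity).** *The set $\mathcal K\subset\mathbb R^d$ is compact, and $\operatorname{Cov}_B(g_B(x)^2)\succ0$ for every $x\in\mathcal K$.*

Suppose that $\|g_B\|_\infty\le c_\infty$, as in [S], and that $0<\eta\lambda<1$. Then (1) has a compact invariant set attracting all orbits. Posteriors therefore exist, and all of them live in the cube $\|x\|_\infty\le c_\infty/(\lambda\sqrt\delta)$. This cube is a natural choice of $\mathcal K$.

## 4 Posterior Analysis

### 4.1 Results on General Nonconvex Problems

**Theorem 1.** *Under Assumptions 1 and 2, for each integer $r\ge0$ there are $\eta_r,C_r>0$ with the following property. For every $\eta\in(0,\eta_r]$, every posterior supported in $\mathcal K$ has a density $p_\eta\in C^r(\mathbb R^d)$, and*
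$$\|\nabla^jp_\eta\|_\infty\le C_r\,\eta^{-(d+j)/2}\qquad(0\le j\le r).$$

The proof is in Appendix C.1. It needs neither convexity nor uniqueness of the stationary law.

The mechanism is as follows. A batch drawn $L$ steps ago still shifts $n$ by about $q^L$. The update is nonlinear in $(m,n)$, so changing that batch together with a current one has a non-additive effect of order $\eta q^L$ on the weights. As $L$ varies, this produces cancellation at every small scale, whatever the arithmetic of $\eta$.

Assumption 2 can be verified globally.

**Proposition 2.** *Let $\ell_i(x)=\log(1+e^{-(\mathsf Xx)_i})$, where every column of $\mathsf X\in\mathbb R^{N\times d}$ has entries of both signs. Draw batches of size $b\ge2$ with replacement. Then $\operatorname{Cov}_B(g_B(x)^2)\succ0$ for all $x$ if $\mathsf X$ has rank $d$. The same holds for almost every such $\mathsf X$ if $d\le N(N-1)/2$.*

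The proof is in Appendix C.2. So the posterior can have a density in about $N^2/2$ dimensions, although the gradient noise has rank below $N$.

Two examples explain the hypotheses of Theorem 1.

**The threshold must depend on the problem.** Take linear losses and $0<\eta\lambda\le\beta_2$. The last $k$ batches determine $x$ up to $Ck(1-\eta\lambda)^k$. The support therefore has volume at most $|\mathcal B|^k(Ck)^d(1-\eta\lambda)^{kd}$, as in the covering bounds of Camuto et al. (2021). It is null when $d\eta\lambda>\log|\mathcal B|$. For $d+1$ generic gradients, $b=1$ and large $d$, this happens although both assumptions hold.

**Some diversity is needed.** If $\lambda>0$ and two coordinates always have equal gradients, the posterior lies in a hyperplane. If $d=b=\beta_1=1$ and the losses are $\pm x$, the gradient varies but its square does not. The posterior is then a rescaled Bernoulli convolution with ratio $1-\eta\lambda$.

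### 4.2 Results on Problems with a Stable Equilibrium

**Assumption 3 (Stable equilibrium).** *Every solution of $\dot x=\bar u(x)$ started in $\mathcal K$ converges to one point $\bar x\in\mathcal K$. The eigenvalues of $D=-\nabla\bar u(\bar x)$ have positive real parts.*

For bounded gradients this holds on the cube above whenever $\lambda$ is large enough, because the flow is then a contraction.

**Theorem 3.** *Under Assumptions 1–3, the solution $M$ of $DM+MD^\top=\Sigma(\bar x)$ is positive definite. Let $\mu_\eta$ be any posteriors supported in $\mathcal K$. As $\eta\to0$, the density of $(x-\bar x)/\sqrt\eta$ converges to that of $\mathcal N(0,M)$, uniformly with derivatives of every fixed order. Moreover*
$$\mathrm{KL}\big(\mu_\eta\,\|\,\mathcal N(\bar x,\eta M)\big)\to0.$$

The proof is in Appendix C.3. The theorem also shows that the powers of $\eta$ in Theorem 1 are optimal.

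## 5 Generalization Analysis

### 5.1 Generalization Results

**Corollary 4.** *Fix a prior $\mathcal N(0,\rho I)$. Under Assumptions 1 and 2, for $\eta\le\eta_0$, every posterior $\mu_\eta$ supported in $\mathcal K$ satisfies*
$$\mathrm{KL}\big(\mu_\eta\|\mathcal N(0,\rho I)\big)\le\frac d2\log\frac{2\pi\rho}\eta+\frac{\mathbb E|x|^2}{2\rho}+\log C_0.$$
*If Assumption 3 also holds, then*
$$\mathrm{KL}\big(\mu_\eta\|\mathcal N(0,\rho I)\big)=\frac d2\log\frac\rho\eta-\frac12\log\det M+\frac{|\bar x|^2}{2\rho}-\frac d2+o(1).$$

The proof is in Appendix D. PAC-Bayesian inequalities (McAllester, 1999) hold for all posteriors simultaneously, so these estimates can be inserted into them. The resulting bounds concern the stationary law of the algorithm itself.

### 5.2 Comparison with the SDE Posterior

The model of [S] has $D=H^{1/2}+\lambda I$ and $\Sigma=I/b$, where $H$ is the Hessian. With these values $\eta M=\frac\eta{2b}(H^{1/2}+\lambda I)^{-1}$, the covariance in Lemma 4 of [S].

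Theorem 3 thus justifies using a Gaussian inside the divergence. It does not justify those particular values of $D$ and $\Sigma$. The center is a zero of $\bar u$ and need not minimize the loss. Our results also do not rank AdamW against $\ell_2$-regularized Adam.

## 6 Conclusion

Adam's second moment turns finitely many mini-batches into a smooth posterior at every small learning rate. Two limitations remain. The constants $\eta_r$ and $C_r$ depend on the training set, the dimension and the other hyperparameters, and we do not claim that they are practical. Also, Assumption 2 fails where two neurons of a network coincide, so $\mathcal K$ must avoid such points.

## A Appendix

Appendix B states five auxiliary lemmas. Appendices C and D derive the results from them, and Appendix E proves the lemmas.

Throughout, $\eta$ is sufficiently small. Batches are called *letters*, and words are read from left to right. Constants $c,C>0$ never depend on $\eta$, a position, a frequency or a word. For a scalar function, $\|\cdot\|$ is the $L^2(\mathbb R^d)$ norm.

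**Reduction to global assumptions.** Split letters into copies so that $|\mathcal B|>2d$. Take a smooth compactly supported cutoff $0\le\chi\le1$ that equals $1$ near $\mathcal K$ and is supported where $\operatorname{Cov}(g_B^2)\succ0$. Replace $\lambda x$ by $\lambda\chi(x)x$. Replace $g_B$ by $\chi g_B+(1-\chi)v_B$, with constant vectors $v_B$.

The families $(g_B)\in\mathbb R^{d|\mathcal B|}$ whose squares lie in an affine hyperplane form a semialgebraic set of dimension at most $d+(d-1)|\mathcal B|$. The choices of $(v_B)$ that produce such a family at some $x$ with $\chi(x)<1$ are therefore a smooth image of a set of dimension at most $2d+(d-1)|\mathcal B|<d|\mathcal B|$. Choose $(v_B)$ outside this null set.

Now the squares affinely span $\mathbb R^d$ at every $x$, and the data are constant outside a compact set. Posteriors supported in $\mathcal K$ remain posteriors. We never use that $g_B$ is a gradient.

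Let $c_\infty$ bound the new $g_B$, and put $\mathcal Y=[-c_\infty,c_\infty]^d\times[0,c_\infty^2]^d$. Each step contracts the distance from $y$ to $\mathcal Y$. So stationary laws live on $\mathbb R^d\times\mathcal Y$, where $u$, $s_B$ and all their derivatives are bounded.

## B Auxiliary Lemmas

For the frozen chain started at $y_0=y$ and driven by an infinite word $\omega$, define
$$W(x,y,\omega)=\sum_{t\ge1}q^t\,\partial_nu(x,y_t),\qquad \Psi(x,y)=\sum_{t\ge1}\big(\mathbb Eu(x,y_t)-\bar u(x)\big).$$
Both series converge geometrically with all derivatives, and $W$ is a diagonal matrix. With $y^+=Ay+s_B(x)$, put
$$e(x,y,B)=u(x,y^+)-\bar u(x)+\Psi(x,y^+)-\Psi(x,y).\tag{2}$$
Then $\mathbb E_Be=0$, and $\Sigma(x)$ is the stationary mean of $ee^\top$.

**Lemma 5 (Nondegeneracy).** *There is $c_0>0$ such that for all $x$, $y\in\mathcal Y$ and $i$, some $\omega,\omega'$ satisfy $|W_{ii}(x,y,\omega)-W_{ii}(x,y,\omega')|\ge c_0$. Moreover $\Sigma(x)\succeq cI$.*

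Let $X_v(x,y)$ be the weight after running (1) from $(x,y)$ along the word $v$. Write $\bar q=q+C\eta$.

**Lemma 6 (Graphs).** *Fix an integer $l\ge2$.*

1. *Each word $v$ maps $\mathbb R^d\times\{0\}$ onto the graph of a function $Y_v:\mathbb R^d\to\mathcal Y$ with $\|Y_v\|_{C^{l+1}}\le C$. On this graph, the next letter moves the weight by a diffeomorphism $f$ with $\|f-\mathrm{id}\|_{C^{l+1}}\le C\eta$.*
2. *We have $\|Y_{v'v}-Y_v\|_{C^1}\le C\bar q^{|v|}$. Every orbit in $\mathbb R^d\times\mathcal Y$ satisfies $|y-Y_v(x)|\le C\bar q^{|v|}$ just after reading $v$.*
3. *We have $\|\partial_yX_v\|+\|\partial_y^2X_v\|\le C\eta e^{C\eta|v|}$.*

For the next two lemmas, fix $\theta=q^{1+8\sigma}$ with $\max(a,q^2)<\theta<q$. Thus $0<\sigma<1/8$. Fix words $\gamma_-,\gamma,\gamma_+$ of lengths $G,L,G$, where $L\le G$. Let $\alpha,\omega$ be independent random words of length $G$. The symbol $\mathcal E$ denotes any factor of the form $Ce^{C\eta G}$.

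**Lemma 7 (The past).** *For each $x$,*
$$Y_{\gamma_-\alpha\gamma}(x)-Y_\gamma(x)=VZ+O(\mathcal E\theta^L).$$
*Here $V$ depends only on $(x,\gamma)$ and is a product of $L$ matrices $A+O(\eta)$ applied to $\binom0I$. The vector $Z\in\mathbb R^d$ is a function of $\alpha$ and independent auxiliary letters, with $|Z|\le C$ and $\operatorname{Cov}Z\succeq cI$. For each $\epsilon>0$ there is an integer $p$ such that, for small $\eta$,*
$$\int_{|\zeta|\le\Xi}|\mathbb Ee^{i\zeta\cdot Z}|^{2p}\,d\zeta\le C_\epsilon\,\Xi^\epsilon\qquad(\Xi\ge1).\tag{3}$$

Put $H_\omega(x)=X_{\omega\gamma_+}(x,Y_\gamma(x))$ and $S_\omega=(\nabla H_\omega(x))^{-1}\partial_yX_{\omega\gamma_+}(x,Y_\gamma(x))$.

**Lemma 8 (The future).** *For $\xi\ne0$, let $\zeta_\omega=(S_\omega V)^\top\xi$ and $\tau=\eta q^L|\xi|$. Then $|\zeta_\omega|\le\mathcal E\tau$. There is a constant $K_0$ such that, for integers $1\le j\le G/K_0$,*
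$$\sup_\zeta\mathbb P\big(|\zeta_\omega-\zeta|\le\mathcal E^{-1}\tau q^{jK_0}\big)\le e^{-cj}.$$

**Lemma 9 (Localization).** *Let $\Gamma\ge1$, $R\ge4\Gamma^3$ and $\varepsilon\sqrt{R\Gamma}\le1$. Let $w$ be a random vector field with $\|w\|_{C^1}\le\varepsilon$. Suppose that $|\mathbb Ee^{i\xi\cdot w(z)}|\le\kappa$ for all $z$ and all $R/(2\Gamma)\le|\xi|\le2R\Gamma$. If $\hat\phi$ is supported in $R/\Gamma\le|\xi|\le R\Gamma$, then*
$$|\mathbb E\langle\phi\circ(\mathrm{id}+w),\phi\rangle|\le(\kappa+C\varepsilon\sqrt{R\Gamma})\|\phi\|^2.$$

## C Proofs of Results in Sec. 4

### C.1 Proof of Theorem 1

Let $\mu$ be a posterior and put $s=d+r+1$. Take $R\ge\eta^{-1/2}$ and write $\Lambda=R\sqrt\eta$. We prove that
$$\Big|\int\phi\,d\mu\Big|\le CR^{d/2}\Lambda^{-s}\quad\text{whenever }\|\phi\|=1,\ \operatorname{supp}\hat\phi\subset\{R\le|\xi|\le2R\}.\tag{4}$$
Since $\|\phi\|_\infty\le CR^{d/2}$, we may assume that $\Lambda$ exceeds a large constant.

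Set $G=\lceil C_s\log R\rceil$. We first choose $C_s$ large, then a large Sobolev order $l$, and finally $\eta$ small. The integers $L\le G$ and $J\le R^2$ and the number $\Gamma\in[1,R]$ are specified below, according to the size of $R$.

Write $\mathcal M$ for any factor $Ce^{C\eta JG}$. Our choices will give $\mathcal M\le C$ when $R\le\eta^{-2}$, and $\mathcal M\le R$ otherwise.

**Step 1. Independent blocks.** Run the stationary chain through a *gap* of $G$ letters and then through $J$ blocks. Each block has the form $\alpha\gamma\omega\gamma_+$, where $\gamma_+$ is again a gap. Let $\gamma_-$ denote the gap preceding the block.

Condition on the initial state, all gaps and all middle words $\gamma$. The maps
$$F(x)=X_{\alpha\gamma\omega\gamma_+}(x,Y_{\gamma_-}(x))$$
of different blocks are then independent. By Lemma 6, their composition reproduces the true final weight up to $\mathcal MJ\bar q^G$. Since $\|\nabla\phi\|_\infty\le CR^{1+d/2}$, this changes $\phi$ by at most $CR^{-s}$ when $C_s$ is large.

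Each block defines an operator $\mathcal P\psi=\mathbb E_{\alpha,\omega}\,\psi\circ F$. Let $\psi_0=\phi$, and obtain $\psi_1,\dots,\psi_J$ by applying these operators from the last block to the first.

Composition with a map $f$ from Lemma 6 has norm at most $1+C\eta$ on $H^k$ for all integers $|k|\le l$. This follows from the chain rule for $k\ge0$ and from duality for $k<0$. Hence $\|\psi_j\|_{H^k}\le\mathcal MR^k$.

Call $\Omega=\{R/\Gamma\le|\xi|\le R\Gamma\}$ the *window*. The cases $k=\pm l$ give
$$\int_{\Omega^c}\big(1+|\xi/R|^4\big)|\hat\psi_j|^2\le\mathcal M\Gamma^{4-2l}.\tag{5}$$
The same bound holds for $\psi_j\circ H_\omega$.

Finally, $\|\psi\|_\infty^2\le C\|\psi\|\|\psi\|_{H^d}$. Taking a supremum over the conditioning, we obtain
$$\Big|\int\phi\,d\mu\Big|\le CR^{-s}+R^{d/2}\sup(\mathcal M\|\psi_J\|)^{1/2}.\tag{6}$$
It remains to make $\|\psi_J\|$ small.

**Step 2. Frequencies $R\le\eta^{-0.9}$.** Take $L=0$, $\Gamma=\Lambda^{0.1}$ and $J=\lceil1/(\eta G)\rceil$.

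Freezing $x$ during a block changes $F(x)$ by $O(\eta^2G^2)$. By (2), $F(x)$ equals a deterministic vector plus $\eta\sum_{t\le2G}e_t+O(\eta)$. The error includes the random part of the motion during the fixed gap. The martingale $\sum e_t$ has covariance $2G\Sigma(x)+O(1)$. As $G$ is large, Lemma 5 gives $\operatorname{Cov}F(x)\succeq c\eta^2GI$.

Taylor's formula gives $\psi\circ F-\mathcal P\psi=\nabla\psi\cdot(F-\mathbb EF)$, up to an $L^2$ error $C\eta^2G^2\|\nabla^2\psi\|$. Therefore
$$
\begin{aligned}
\|\mathcal P\psi\|^2&=\mathbb E\|\psi\circ F\|^2-\mathbb E\|\psi\circ F-\mathcal P\psi\|^2\\
&\le(1+C\eta G)\|\psi\|^2-c\eta^2G\|\nabla\psi\|^2+C\eta^4G^4\|\nabla^2\psi\|^2.
\end{aligned}
$$
In the window, $|\xi|\le\eta^{-0.94}$ and $\eta|\xi|^2\ge\Lambda^{1.8}$. So the Fourier multiplier on the right is at most $1-\eta G\Lambda$ there. Outside the window it exceeds this value by at most $C\eta G\Lambda^4(1+|\xi/R|^4)$. Iterating and using (5),
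$$\|\psi_J\|^2\le e^{-\Lambda}+C\Lambda^3\Gamma^{4-2l}\le C\Lambda^{-4s}.$$
With (6), this proves (4) in this range.

**Step 3. A four-point inequality.** For larger $R$, factor
$$F=H_\omega\circ(\mathrm{id}+w_{\alpha\omega})\circ F_\alpha,$$
where
$$F_\alpha(x)=X_{\alpha\gamma}(x,Y_{\gamma_-}(x)),\qquad x+w_{\alpha\omega}(x)=H_\omega^{-1}\big(X_{\omega\gamma_+}(x,Y_{\gamma_-\alpha\gamma}(x))\big).$$
By Lemma 6, the $t$-th weight maps along the graphs $Y_\gamma$ and $Y_{\gamma_-\alpha\gamma}$ differ by at most $C\eta\bar q^{L+t}$ in $C^1$. Telescoping gives $\|w_{\alpha\omega}\|_{C^1}\le\varepsilon:=\mathcal E\eta q^L$, which will be small. Lemma 6(3), Lemma 7 and $q^2<\theta$ give
$$w_{\alpha\omega}(x)=S_\omega VZ+O(\mathcal E\eta\theta^L).\tag{7}$$

Let $U_{\alpha\omega}$ be composition with $\mathrm{id}+w_{\alpha\omega}$, and put $\phi_\omega=\psi\circ H_\omega$. Primes denote independent copies. Changing variables by $F_\alpha$ gives
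$$\|\mathcal P\psi\|^2\le e^{C\eta G}\,\mathbb E_\alpha\|\mathbb E_\omega U_{\alpha\omega}\phi_\omega\|^2=e^{C\eta G}\,\mathbb E_{\omega,\omega'}\langle\mathbb E_\alpha U_{\alpha\omega'}^*U_{\alpha\omega}\phi_\omega,\phi_{\omega'}\rangle.$$
By Cauchy–Schwarz,
$$\|\mathcal P\psi\|^4\le e^{C\eta G}\|\psi\|^2\,\mathbb E\langle U_{\alpha'\omega}^*U_{\alpha'\omega'}U_{\alpha\omega'}^*U_{\alpha\omega}\phi_\omega,\phi_\omega\rangle.$$
Each adjoint differs from the corresponding inverse by $O(\varepsilon)$ in operator norm. With inverses, the product is composition with a map $\mathrm{id}+\bar w$, where $\|\bar w\|_{C^1}\le C\varepsilon$ and
$$\bar w=w_{\alpha\omega}-w_{\alpha\omega'}+w_{\alpha'\omega'}-w_{\alpha'\omega}+O(\varepsilon^2).$$
By (7),
$$\xi\cdot\bar w(x)=(\zeta_\omega-\zeta_{\omega'})\cdot(Z-Z')+O(\mathcal E\tau q^{8\sigma L}).\tag{8}$$

Let $\kappa$ be the supremum of $|\mathbb E_{\alpha,\alpha',\omega'}e^{i\xi\cdot\bar w(x)}|$ over $x$, $\omega$, the fixed words, and $R/(2\Gamma)\le|\xi|\le2R\Gamma$. For fixed $\omega$, apply Lemma 9 to the part of $\phi_\omega$ in the window, and (5) to the rest. This gives
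$$\|\psi_{j+1}\|^4\le\vartheta\|\psi_j\|^4+\mathcal M\Gamma^{2-l},\qquad\vartheta=e^{C\eta G}\big(\kappa+C\varepsilon\sqrt{R\Gamma}\big).\tag{9}$$
The size conditions of Lemma 9 hold for both choices below.

**Step 4. Frequencies $\eta^{-0.9}\le R\le\eta^{-2}$.** Take $\Gamma=\eta^{-0.02}$ and $J=\lceil\eta^{-1/2}\rceil$. Let $L$ be the least integer with $\eta q^LR\le\eta^{0.2}$. Then
$$\mathcal E\le C,\qquad q^L\le\eta^{0.1},\qquad c\eta^{0.22}\le\tau\le2\eta^{0.18}.$$

The error in (8) is $o(\tau)$. The main term is bounded by $C\tau$. Its variance is at least $c\tau^2$, by $\operatorname{Cov}Z\succeq cI$ and Lemma 8 with $j=1$.

For a real random variable $Q$ with $|Q|\le1$, we have $|\mathbb Ee^{iQ}|^2=\mathbb E\cos(Q-Q')\le1-c\operatorname{Var}Q$. Hence $\kappa\le1-c\eta^{0.44}$. Also $\varepsilon\sqrt{R\Gamma}\le C\eta^{0.64}$, so $\vartheta\le1-\eta^{0.45}$.

Since $\Gamma\ge R^{0.01}$, (9) gives, for large $l$,
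$$\|\psi_J\|^4\le\exp(-\eta^{-0.05})+CJ\Gamma^{2-l}\le CR^{-8s-4}.$$
Now (6) proves (4), because $\Lambda\le R$.

**Step 5. Frequencies $R\ge\eta^{-2}$.** Take $\Gamma=R^{\sigma/2}$, and let $L$ be the least integer with $\eta q^LR\le R^\sigma$. For small $\eta$, uniformly in $R$,
$$\mathcal E\le R^{\sigma/8},\qquad q^L\le R^{\sigma-1/2},\qquad cR^{\sigma/2}\le\tau\le2R^{3\sigma/2}.$$
So the error in (8) is at most $R^{-\sigma}$, and $\varepsilon\sqrt{R\Gamma}\le R^{-1/4}$. With $\hat\nu(\zeta)=\mathbb Ee^{i\zeta\cdot Z}$, we get
$$\kappa\le R^{-\sigma}+\sup\mathbb E_{\omega'}|\hat\nu(\zeta_\omega-\zeta_{\omega'})|^2.$$

Apply Lemma 8 with the largest $j$ satisfying $q^{jK_0}\ge R^{-\sigma/4}$. It shows that $\zeta_{\omega'}$ lies in any given unit ball with probability at most $CR^{-2c_1}$, for some $c_1>0$. Also $|\zeta_\omega-\zeta_{\omega'}|\le R$.

Take $p$ from (3) with $\epsilon=c_1$. The function $\hat\nu$ is $C$-Lipschitz. So, for $0<\upsilon<1$, a $1$-separated subset of $\{|\zeta|\le R:|\hat\nu(\zeta)|\ge\upsilon\}$ has at most $C\upsilon^{-2p-d}R^{c_1}$ points. That many unit balls therefore cover this set, and
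$$\mathbb E_{\omega'}|\hat\nu(\zeta_\omega-\zeta_{\omega'})|^2\le\upsilon^2+C\upsilon^{-2p-d}R^{-c_1}.$$
Choose $\upsilon=R^{-c_1/(2p+d+2)}$. For small $\eta$ we obtain $\vartheta\le R^{-c_2}$, where $c_2>0$ does not depend on $s$ or $l$.

Take the constant $J=\lceil(8s+4)/c_2\rceil$. Then $\mathcal M\le R$ for small $\eta$. For large $l$, (9) gives $\|\psi_J\|^4\le CR^{-8s-4}$, and (6) proves (4).

**Step 6. Fourier inversion.** By duality and Cauchy–Schwarz, (4) implies
$$\int_{R\le|\xi|\le2R}|\xi|^j|\hat\mu(\xi)|\,d\xi\le CR^{d+j}(R\sqrt\eta)^{-s}\qquad(j\le r).\tag{10}$$
Sum over $R=2^k\eta^{-1/2}$ with $k\ge0$, and use $|\hat\mu|\le1$ on the remaining ball. This gives $\int|\xi|^j|\hat\mu|\le C\eta^{-(d+j)/2}$, and the theorem follows. ∎

### C.2 Proof of Proposition 2

Write $g_B=-\mathsf X^\top\operatorname{diag}(z)\pi_B$. Here $z=z(x)$ has positive entries, and $\pi_B$ is the vector of sample frequencies in $B$.

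Suppose that $v\cdot g_B^2=k$ for all $B$. Then the quadratic form with matrix
$$\operatorname{diag}(z)\mathsf X\operatorname{diag}(v)\mathsf X^\top\operatorname{diag}(z)-k\mathbf 1\mathbf 1^\top$$
vanishes at every vertex of the simplex and at an interior point of every edge. So the matrix is zero. In terms of the columns $\mathsf X_j$,
$$\sum\nolimits_jv_j\mathsf X_j\mathsf X_j^\top=k\,(1/z)(1/z)^\top.$$

If $\mathsf X$ has rank $d$, the rank of the left side is the number of nonzero $v_j$. So either $v=0$, or some column is proportional to $1/z$. The sign condition excludes the second case.

For the generic statement we use the trisecant lemma (Chiantini & Ciliberto, 2002, Proposition 2.6). It says that if an irreducible nondegenerate complex projective variety has codimension at least $d$, then $d$ general points on it are independent and their span meets it nowhere else. The variety of rank-one symmetric $N\times N$ matrices has codimension $N(N-1)/2$. So the same alternative holds, for all $z$ at once, whenever $\mathsf X$ lies outside a proper algebraic set. ∎

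### C.3 Proof of Theorem 3

By Lemma 5, $M=\int_0^\infty e^{-tD}\Sigma(\bar x)e^{-tD^\top}dt$ is positive definite.

**Step 1. Moments.** Put $\tilde x=x+\eta\Psi(x,y)$. By (2),
$$\tilde x^+=\tilde x+\eta(\bar u(\tilde x)+e)+O(\eta^2).$$
Stationarity and Taylor's formula give, with all functions evaluated at $\tilde x$,
$$\mathbb E\Big[\bar u\cdot\nabla\varphi+\frac\eta2(\bar u\bar u^\top+ee^\top):\nabla^2\varphi\Big]=O\big(\eta\mathbb E|\nabla\varphi|+\eta^2\|\nabla^2\varphi\|_\infty+\eta^2\|\nabla^3\varphi\|_\infty\big).\tag{11}$$

By Assumption 3, solutions of the original mean flow satisfy $|x(t)-\bar x|\le Ce^{-ct}|x(0)-\bar x|$ for $x(0)$ near $\mathcal K$. For large $T$, define $\mathcal V(x(0))=\int_0^T|x(t)-\bar x|^2dt$. Near $\mathcal K$ this function is smooth and comparable to $|x-\bar x|^2$, and $\bar u\cdot\nabla\mathcal V\le-\frac12|x-\bar x|^2$.

Applying (11) to $\mathcal V$ gives $\mathbb E|\tilde x-\bar x|^2\le C\eta$. Applying it to $\mathcal V^2$ then gives $\mathbb E|\tilde x-\bar x|^4\le C\eta^2$.

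**Step 2. Weak limit.** Put $z=(\tilde x-\bar x)/\sqrt\eta$ and use $\varphi=e^{i\xi\cdot z}$ in (11). The right side is $O(\sqrt\eta)$.

Condition on the state $\lceil\eta^{-1/4}\rceil$ steps earlier. During those steps $z$ moves by $O(\eta^{1/4})$, and the moments couple to the stationary frozen chain with error $o(1)$. So $ee^\top$ may be replaced by $\Sigma(\bar x)$ at a cost $o(1)$.

The characteristic function $\Phi$ of any weak limit of $z$ therefore satisfies
$$\xi^\top D\,\nabla\Phi(\xi)=-\tfrac12\xi^\top\Sigma(\bar x)\xi\,\Phi(\xi).$$
Integrating along $e^{-tD^\top}\xi$ gives $\Phi(\xi)=e^{-\xi^\top M\xi/2}$. Since $\tilde x-x=O(\eta)$, the variable $(x-\bar x)/\sqrt\eta$ has the same limit and bounded fourth moments.

**Step 3. Strong limit.** After rescaling, (10) makes the tails of $\int|\xi|^j|\hat\mu_\eta|$ uniformly small. Hence the rescaled densities $\tilde p_\eta$ converge uniformly, together with each derivative.

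These densities are uniformly bounded, so
$$\tilde p_\eta|\log\tilde p_\eta|\le(C+|z|)\tilde p_\eta+Ce^{-|z|/2}.$$
The fourth-moment bound now gives convergence of the entropies and of the second moments. The divergence from $\mathcal N(0,M)$ thus tends to zero. Divergence is invariant under rescaling, which finishes the proof. ∎

## D Proof of Corollary 4

We have
$$\mathrm{KL}(\mu_\eta\|\mathcal N(0,\rho I))=\int p_\eta\log p_\eta+\frac d2\log(2\pi\rho)+\frac{\mathbb E|x|^2}{2\rho}.$$
For the first claim, insert $p_\eta\le C_0\eta^{-d/2}$. For the second, Appendix C.3 gives $\int p_\eta\log p_\eta=-\frac12\log\det(2\pi e\eta M)+o(1)$ and $\mathbb E|x|^2\to|\bar x|^2$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 5

Fix $x$. The support of the stationary frozen chain is $\mathcal A=\{\sum_{j\ge0}A^js_{B_j}\}$. We first show:

$(*)$ *If a smooth function $\Phi$ vanishes on $\mathcal A$, then so does $\nabla_n\Phi$.*

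In an expansion of $y\in\mathcal A$, some letter $B$ occurs at infinitely many depths $j$. Replace it by $B'$ at one such depth, divide the change in $\Phi$ by $q^j$, and let $j\to\infty$. Since $a<q$, we get $\nabla_n\Phi(y)\cdot(g_{B'}^2-g_B^2)=0$. These differences span $\mathbb R^d$, which proves $(*)$.

Suppose that $W_{ii}(x,y,\cdot)$ is constant for some $y$. The set of such $y$ is closed and invariant under each frozen step, so it contains $\mathcal A$.

Choose $B,B'$ with $g_{B,i}^2<g_{B',i}^2$. Start at $(g_B,g_B^2)\in\mathcal A$. Let $m_t$ and $\nu_t$ be the $i$-th coordinates of $m$ and $n+\delta$ along $BBB\cdots$. Use primes for the word $B'B'B'\cdots$.

Apply $(*)$ repeatedly to the difference of the two functions $W_{ii}$. After $k$ derivatives in $n_i$,
$$\sum_{t\ge1}\frac{q^tm_t}{\nu_t^{3/2}}\Big(\frac{q^t}{\nu_t}\Big)^k=\sum_{t\ge1}\frac{q^tm_t'}{(\nu_t')^{3/2}}\Big(\frac{q^t}{\nu_t'}\Big)^k\qquad(k\ge0).$$
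Both $q^t/\nu_t$ and $q^t/\nu_t'$ strictly decrease, since $\nu_{t+1}\ge q\nu_t+\beta_2\delta$ along any word. Also $\nu_1<\nu_1'$. Letting $k\to\infty$ forces $m_1=g_{B,i}=0$.

The left side then vanishes identically. Letting $k\to\infty$ again forces $m_1'=\beta_1g_{B',i}=0$, which contradicts the choice of $B'$. So $W_{ii}(x,y,\cdot)$ is never constant, and compactness provides $c_0$.

Now suppose that $v^\top\Sigma(x)v=0$. Then $v\cdot e=0$ on $\mathcal A\times\mathcal B$. Sum (2) along the same word $\omega$ from $y,\tilde y\in\mathcal A$, and subtract:
$$\sum\nolimits_{t\ge1}v\cdot\big(u(x,y_t)-u(x,\tilde y_t)\big)=v\cdot\big(\Psi(x,y)-\Psi(x,\tilde y)\big).$$
By $(*)$, $W(x,y,\omega)v=\nabla_n(v\cdot\Psi)(x,y)$, which does not depend on $\omega$. As $W$ is diagonal, the first part forces $v=0$. Compactness gives $\Sigma\succeq cI$. ∎

### E.2 Proof of Lemma 6

A letter maps the graph of $Y$ to the graph of $Y^+=\tilde Y\circ f^{-1}$, where $\tilde Y=AY+s_B$ and $f=\mathrm{id}+\eta u(\cdot,\tilde Y)$.

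If $\|Y\|_{C^{l+1}}\le C_1$, then $f^{\pm1}-\mathrm{id}=O_{C_1}(\eta)$ in $C^{l+1}$. Hence $\|Y^+\|_{C^{l+1}}\le qC_1+C+O_{C_1}(\eta)$, with $C$ independent of $C_1$. Choosing $C_1$ large and then $\eta$ small proves part 1.

For two such graphs, the maps $f^{-1}$ differ by at most $C\eta\|Y_1-Y_2\|_{C^1}$ in $C^1$. Using the $C^2$ bound on $\tilde Y$, we get $\|Y_1^+-Y_2^+\|_{C^1}\le\bar q\|Y_1-Y_2\|_{C^1}$. Comparing one step from $(x,y)$ with one step from $(x,Y(x))$ gives $|y^+-Y^+(x^+)|\le\bar q|y-Y(x)|$. This proves part 2.

For part 3, use the norm $|\dot x|+C_2\eta|\dot y|$ on tangent vectors. For large $C_2$, the derivative of (1) has norm at most $1+C\eta$. A unit variation of the initial moments therefore gives
$$|\dot x_t|\le C\eta e^{C\eta t},\qquad|\dot y_t|\le q^t+C\eta e^{C\eta t}.$$
The second variation obeys the same linear recursion, with forcing of weighted norm at most $C\eta(|\dot x_t|+|\dot y_t|)^2$. Summing over $t$ proves the claim. ∎

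### E.3 Proof of Lemma 7

**Step 1. Orbits ending at $x$.** For each word $v$ and $y\in\mathcal Y$ there is a unique initial weight $x_v(y)$ with $X_v(x_v(y),y)=x$. Its first two derivatives are at most $C_1\eta$.

This follows by induction from $x_\emptyset\equiv x$. Indeed, $x_{Bv}(y)$ is the fixed point of the $O(\eta)$-contraction
$$z\mapsto x_v(Ay+s_B(z))-\eta u(z,Ay+s_B(z)).$$
Implicit differentiation bounds its two derivatives by $(qC_1+C)\eta+O_{C_1}(\eta^2)$. This closes the induction for large $C_1$.

Define $T_{Bv}(y)=Ay+s_B(x_{Bv}(y))$, which maps $\mathcal Y$ into itself. Then $\nabla T_{Bv}=A+O(\eta)$ and $\nabla^2T_{Bv}=O(\eta)$.

Let $\Phi_\emptyset=\mathrm{id}$ and $\Phi_{Bv}=\Phi_v\circ T_{Bv}$. Then $\Phi_v(y)$ is the final moment vector of the orbit just described. In particular, $Y_v(x)=\Phi_v(0)$.

**Step 2. Linearization.** For a function $\varphi$ on $\mathcal Y$, put
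$$\varphi^\sharp=\partial_n\varphi(0),\qquad[\varphi]=\sup\|\nabla^2\varphi\|+\epsilon_0\|\partial_m\varphi(0)\|.$$
Fix $\max(a,q^2)<\theta_0<\theta$. For small $\epsilon_0$ and then small $\eta$, the chain rule gives, for each $T=T_{Bv}$,
$$[\varphi\circ T]\le\theta_0[\varphi]+C\eta\|\varphi^\sharp\|,\qquad\|(\varphi\circ T)^\sharp-q\varphi^\sharp\|\le C[\varphi]+C\eta\|\varphi^\sharp\|.\tag{12}$$

Start with $h_\emptyset(y)=n$. Define $h_{Bv}$ by
$$h_v\circ T_{Bv}=h_v(T_{Bv}(0))+P_{Bv}h_{Bv},\qquad P_{Bv}=(h_v\circ T_{Bv})^\sharp.\tag{13}$$
Since $\theta_0<q$, induction with (12) shows that
$$h_v(0)=0,\qquad h_v^\sharp=I,\qquad[h_v]\le C\eta,\qquad P_{Bv}=qI+O(\eta).$$
In particular $h_v(y)=n+O(\eta)$.

Write $\Phi_v=\Phi_v(0)+\Phi_v^\sharp h_v+k_v$. Then $k_v(0)=0$ and $k_v^\sharp=0$. Up to a constant, $k_{Bv}=k_v\circ T_{Bv}-(k_v\circ T_{Bv})^\sharp h_{Bv}$. So (12) gives $[k_{Bv}]\le\theta[k_v]$, and therefore $|k_v|\le C\theta^{|v|}$.

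For independent letters $B_0,B_1,\dots$, define
$$Z_v=h_v\Big(\lim_{j\to\infty}T_{B_0v}\circ T_{B_1B_0v}\circ\cdots\circ T_{B_j\cdots B_0v}(0)\Big).$$
Take $Z=Z_\gamma$ with $B_{G-1}\cdots B_0=\alpha$, and take $V=\Phi_\gamma^\sharp$. Replacing $\gamma_-$ by the auxiliary letters changes the argument of $h_\gamma$ by $O(\bar q^G)$. As $\|V\|\le\mathcal Eq^L$ and $G\ge L$, the resulting error is $O(\mathcal E\theta^L)$. This proves the expansion.

The weight at which $B_j$ is read lies within $C(j+1)\eta$ of $x_v(0)$. Hence
$$Z_v=\beta_2\sum\nolimits_{j\ge0}q^jg_{B_j}(x_v(0))^2+O(\eta).\tag{14}$$
This gives $|Z_v|\le C$ and $\operatorname{Cov}Z_v\succeq cI$.

**Step 3. The Erdős–Kahane count.** Let $\tilde Z$ be the sum of the first $K$ terms in (14). We claim that
$$\int_{|\zeta|\le q^{-K}}|\mathbb Ee^{i\zeta\cdot\tilde Z}|^{2p}d\zeta\le C(1+Ce^{-cp})^{dK},\tag{15}$$
with constants independent of $p$ and $K$.

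Choose $d+1$ letters whose squared gradients are uniformly affinely independent. Use their differences to change variables linearly from $\zeta$ to $(t_1,\dots,t_d)$. The characteristic function of the $j$-th term then has modulus at most $\exp(-c\sum_i\operatorname{dist}(q^jt_i,\mathbb Z)^2)$. So the integral is at most a constant times the $d$-th power of
$$\int_{|t|\le Cq^{-K}}\exp\Big(-cp\sum\nolimits_{j<K}\operatorname{dist}(q^jt,\mathbb Z)^2\Big)dt.$$

Let $k_j$ be an integer nearest to $q^jt$. Call $j$ *bad* if $|q^jt-k_j|\ge q/4$. There are $O(1)$ choices of $k_{K-1}$. Given $k_{j+1}$, there are $O(1)$ choices of $k_j$. There is at most one choice if neither index is bad, since then $|k_j-k_{j+1}/q|<1/2$.

The integer $k_0$ confines $t$ to a unit interval. So the numbers $t$ with a given bad set of size $i$ have measure at most $C^{1+2i}$, and the integrand there is at most $e^{-cpi}$. Summing over bad sets proves (15).

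**Step 4. Renormalization.** Esseen's inequality (Esseen, 1966) states that every random vector $S\in\mathbb R^d$ satisfies
$$\sup_z\mathbb P(|S-z|\le1/\Xi)\le C\,\Xi^{-d}\int_{|\zeta|\le\Xi}|\mathbb Ee^{i\zeta\cdot S}|\,d\zeta.$$
If the characteristic function is nonnegative, then conversely the integral is at most $C\Xi^d\,\mathbb P(|S|\le1/\Xi)$. To see this, test against a nonnegative bump with nonnegative Fourier transform.

Put $\mathcal I(\Xi)=\sup_{x,v}\int_{|\zeta|\le\Xi}|\mathbb Ee^{i\zeta\cdot Z_v}|^{2p}d\zeta$. Let $S$ be an alternating sum of $2p$ independent copies of $Z_v$, and let $\tilde S$ be the corresponding sum of copies of $\tilde Z$. Take $\Xi\ge q^{-K}$, and take $\eta$ small in terms of $K$.

By (14), the event $|S|\le1/\Xi$ forces $|\tilde S|\le Cpq^K$. Cover this ball by $Cp^d$ balls of radius $q^K$. Esseen's inequality and (15) then give
$$\mathbb P(|\tilde S|\le Cpq^K)\le Cp^dq^{dK}(1+Ce^{-cp})^{dK}.$$

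Now condition on the letters $B_0,\dots,B_{K-1}$ of every copy. These determine $\tilde S$. By (13), each copy is a constant plus $PZ_{v'v}$, where $\|P\|\le2q^K$ and $|\det P|\ge q^{dK}/2$. The word $v'$ and the matrix $P$ may differ between copies. By the inequalities of Esseen and Hölder, the conditional probability of $|S|\le1/\Xi$ is at most $C\Xi^{-d}q^{-dK}\mathcal I(2q^K\Xi)$.

The characteristic function of $S$ is $|\mathbb Ee^{i\zeta\cdot Z_v}|^{2p}\ge0$. Combining the last two bounds with the converse inequality gives
$$\mathcal I(\Xi)\le Cp^d(1+Ce^{-cp})^{dK}\,\mathcal I(2q^K\Xi).$$
Choose $p$ with $(1+Ce^{-cp})^d\le q^{-\epsilon/2}$. Then choose $K$ so large that $2q^K<1$ and the prefactor is at most $(2q^K)^{-\epsilon}$. Iterating down to $\Xi<q^{-K}$ proves (3). ∎

### E.4 Proof of Lemma 8

Let $(x_t,y_t)$ be the orbit of $(x,Y_\gamma(x))$ along $\omega\gamma_+$. Let $Y_t$ and $f_t$ be its graphs and weight maps. Put $\Pi_t=\nabla f_{t-1}(x_{t-1})\cdots\nabla f_0(x_0)$.

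Vary the initial moments in the directions $V$, and set $z_t=\dot y_t-\nabla Y_t\,\dot x_t$. Differentiating (1) gives
$$\dot x_{t+1}=\nabla f_t\,\dot x_t+\eta\,\partial_yu\,Az_t,\qquad z_{t+1}=(I-\eta\nabla Y_{t+1}\partial_yu)Az_t,$$
where $\partial_yu$ is evaluated at $y_{t+1}$. Hence
$$S_\omega V=\eta\sum\nolimits_{t<2G}\Pi_{t+1}^{-1}\,\partial_yu(y_{t+1})\,Az_t.\tag{16}$$

Each $z_t$ is a product of $L+t$ matrices $A+O(\eta)$ applied to $\binom0I$. Since $a<q$, induction gives
$$z_t=\binom{\Theta_t}IQ_t,\qquad\|\Theta_t\|\le C\eta,\qquad Q_{t+1}=(qI+O(\eta))Q_t.$$
The singular values of $Q_t$ lie within a factor $\mathcal E$ of $q^{L+t}$. Those of $\Pi_t$ lie within a factor $\mathcal E$ of $1$. This proves $|\zeta_\omega|\le\mathcal E\tau$.

Fix the first $t\le G-K_0$ letters of $\omega$. They determine $x_t$, $y_t$, $\Pi_t$, $Q_t$ and the terms of (16) with index below $t$. The remaining terms sum to
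$$\eta\,\Pi_t^{-1}\big[W(x_t,y_t,\tilde\omega)+O(\bar q^{K_0})+O_{K_0}(\eta)\big]Q_t.$$
Here $\tilde\omega$ is any infinite word beginning with the next $K_0$ letters.

Apply Lemma 5 to the coordinate of $\Pi_t^{-\top}\xi$ with the largest modulus. Take $K_0$ large and then $\eta$ small. We obtain two choices of the next $K_0$ letters whose values of $\zeta_\omega$ differ by at least $\mathcal E^{-1}\tau q^t$, whatever letters follow.

Now fix a ball of radius $\mathcal E^{-1}\tau q^{jK_0}$, with a larger factor $\mathcal E$. At each time $t=0,K_0,\dots,(j-1)K_0$, at least one of the two choices makes it impossible to land in the ball. That choice has conditional probability at least $(\min_B\mathbb P(B))^{K_0}$. Multiplying over the $j$ times proves the lemma. ∎

### E.5 Proof of Lemma 9

Take a real Schwartz function $\chi$ with $\|\chi\|=1$ and Fourier support in the unit ball. Put $h=(R\Gamma)^{-1/2}$ and $\chi_z(x)=h^{-d/2}\chi((x-z)/h)$. Then $\int\chi_z^2\,dz=1$, so
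$$\langle\phi\circ(\mathrm{id}+w),\phi\rangle=\int\langle\chi_z\cdot\phi\circ(\mathrm{id}+w),\chi_z\phi\rangle\,dz.$$
We replace $\chi_z(x)\phi(x+w(x))$ by $(\chi_z\phi)(x+w(z))$ in two stages.

First, changing $w(x)$ to $w(z)$ inside $\phi$ costs at most
$$\varepsilon|x-z||\chi_z(x)|\int_0^1|\nabla\phi(x+tw(x)+(1-t)w(z))|\,dt.$$
For fixed $z-x$ and $t$, the argument of $\nabla\phi$ is a diffeomorphism of $x$ with Jacobian at least $2^{-d}$. So this error has $L^2(dx\,dz)$ norm at most $C\varepsilon h\|\nabla\phi\|\le C\varepsilon\sqrt{R\Gamma}\|\phi\|$.

Second, since $\varepsilon\le h$, shifting $\chi_z$ by $w(z)$ costs at most $C(\varepsilon/h)\|\phi\|$ in the same norm. This has the same order.

What remains is a random translation of $\chi_z\phi$. Its average is the Fourier multiplier $\mathbb Ee^{i\xi\cdot w(z)}$. As $1/h\le R/(2\Gamma)$, the Fourier support of $\chi_z\phi$ lies where this multiplier has modulus at most $\kappa$. The main term is therefore at most $\kappa\int\|\chi_z\phi\|^2dz=\kappa\|\phi\|^2$. ∎
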